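# An O(log log T)-Approximation for Capacitated Multi-Plant Multi-Item Lot-Sizing with Joint Ordering Costs and Metric Shipping Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-item lot-sizing with $m$ plants over $T$ periods. Every potential order has its own hard capacity and its own joint fixed cost, and there are no item ordering costs. Shipping costs form a metric. Every demand has its own holding cost, which is monotone in the storage time and independent of the supplying plant. The model contains both capacitated multi-item lot-sizing and metric capacitated facility location. As far as we know, only a logarithmic guarantee was available for it.

We give a deterministic combinatorial $O(\log\log T)$-approximation algorithm that violates no capacity. The same method gives the ratio $O(\log 2m)$, and the ratio $O(\log 2N)$ for $N$ items whose additive holding costs can be ranked. All guarantees are relative to a linear programming relaxation built from *nested flow-cover inequalities*. We prove that the worst-case integrality gap of this relaxation is $\Theta(\log\log T)$. The lower bound holds even when no capacity is binding.

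# 1 Introduction

A firm with several plants must decide both when and where to produce. Under hard capacities, each decision has a well-developed approximation theory, and the two theories rest on different structure. Algorithms for lot-sizing use the fact that the periods acceptable to a demand form an interval. Algorithms for facility location use the triangle inequality.

Neither property survives when the decisions are combined. The orders acceptable to a demand are scattered over many plants. Moreover, a perishable item and a durable item may share an order without being able to use each other's alternatives, so the triangle inequality fails both forward and backward in time.

Levi, Lodi and Sviridenko [14] showed that flow-cover inequalities give a strong relaxation for one plant with uniform capacities, and suggested that their ideas should also bear on facility location. In this paper we develop those ideas into a relaxation and an algorithm for the combined problem.

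**The model.** There are $m$ plants and $T\ge4$ periods. Plants and customers lie in a metric space with distance $\delta$. We are given a set $O$ of $n$ potential *orders*. Order $i$ belongs to a plant $p_i$ and a period $s_i$. It can be placed at most once, at a fixed cost $K_i>0$. It then supplies up to $C_i>0$ units of any mix of items, at a cost of $e_i\ge0$ per unit.

We are also given a set $D$ of *demand points*. Point $j$ asks for $d_j>0$ units of some item at location $q_j$ in period $t_j$, and may be split among orders. Supplying one of its units from order $i$ costs

$$c_{ij}=e_i+\delta(p_i,q_j)+h_j(s_i).$$

The function $h_j$ takes values in $[0,\infty]$. It is nonincreasing up to $t_j$, zero at $t_j$, and nondecreasing afterwards. Infinite values after $t_j$ require on-time delivery, as in [14], and finite values allow backlogging. The goal is to meet all demands at minimum total cost.

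We assume rational data and a feasible instance. Positive fixed costs are only a convenience. After scaling to integers, the optimum is either zero, which a maximum flow detects, or at least one. In the latter case, raising zero fixed costs to $1/n$ at most doubles it.

We say that there are *$N$ ranked items* if there are functions $H_1,\dots,H_N$ of time with two properties:

- $H_1$ and all the differences $H_{a+1}-H_a$ are nondecreasing.
- Every demand point $j$ of item $a$ has $h_j(s)\ge|H_a(t_j)-H_a(s)|$, with equality for $s\le t_j$.

For example, items with time-invariant holding rates and on-time delivery are ranked.

**Literature review.** For one plant with uniform capacities, Levi, Lodi and Sviridenko [14] proved strong NP-hardness and gave a 2-approximation based on the flow-cover inequalities of Padberg, Van Roy and Wolsey [17]. Li [15] obtained a 10-approximation for one plant with arbitrary capacities.

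When all orders and demands share one period, the problem is metric capacitated facility location. Local search gives a constant ratio [18], which was improved to 5 in [3]. Ordinary flow-cover inequalities leave an unbounded gap there [13]. An, Singh and Svensson [1] found a relaxation with constant gap, and Kao [12] reduced the bound to 9.0927.

Pedrosa and Sviridenko [19] combined location and inventory decisions without capacities, and obtained constant ratios under assumptions on the holding costs. For the model above, the best earlier guarantee known to us is the logarithmic one for capacitated facility location with arbitrary assignment costs [5].

**Our results and techniques.** Let $V_{LP}$ be the value of the relaxation defined in Section 2.

**Theorem 1.1** *For the model above, a deterministic polynomial-time algorithm finds a feasible solution of cost $O(\rho)V_{LP}$, where $\rho$ may be taken to be any of the following:*

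1. *$\log\log T$;*
2. *$\log 2m$;*
3. *$\log 2N$, if there are $N$ ranked items.*

Thus the ratio is constant for any fixed number of plants, and for any fixed number of ranked items. Theorem 2.2 shows that the first bound is tight for the relaxation, even without binding capacities. Hard capacities therefore change its worst-case gap by only a constant factor. Our constants are large, and we do not improve the known ratios for one plant or one period.

The proof has three ingredients.

The first is a family of inequalities that add up flow-cover terms over a chain of nested sets, one set for each distance scale. The assignment cost pays for all scales at once. The use of a partial assignment and of alternating paths comes from [1]. Inequalities that involve assignment costs also appear in work of Dai and Li [10] on capacitated $k$-median.

The second is a rounding procedure that works through increasing radii $R$. It begins with a set of *anchor* orders, chosen before any demand is assigned. At radius $R$, anchor $z$ accepts a quota of about $K_z/R$ units. If it meets this quota, the quantity it has received pays for nearby orders of comparable cost. The quotas decrease geometrically, so an anchor can be used again at every larger radius without exceeding its capacity.

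The third is the choice of anchors, which is the only source of the factor $\rho$. Here we adapt quasi-uniform sampling [20, 8] and the dyadic splitting used in [2, 4]. Passing from capacities to a covering problem with priorities is in the spirit of [7].

Section 2 presents the relaxation and its lower bound. Section 3 gives the algorithm and proves Theorem 1.1.

# 2 A Nested-Flow-Cover LP Relaxation

Let $G$ be the bipartite graph on $O\cup D$ whose edges are the pairs with $c_{ij}<\infty$. The variable $y_i$ indicates that order $i$ is placed. For an edge $ij$, the variable $x_{ij}$ is the quantity that $i$ supplies to $j$. We write $y(S)=\sum_{i\in S}y_i$, and similarly for other vectors. The natural relaxation minimizes $K\cdot y+c\cdot x$ subject to

$$\sum_i x_{ij}=d_j,\qquad \sum_j x_{ij}\le C_iy_i,\qquad 0\le x_{ij}\le d_jy_i,\qquad 0\le y_i\le1. \tag{1}$$

Define the *toll* of an order and the *length* of an edge by

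$$\tau_i=e_i+K_i/C_i,\qquad \ell_{ij}=c_{ij}+K_i/C_i=\tau_i+\delta(p_i,q_j)+h_j(s_i).$$

Every solution of (1) satisfies

$$\ell\cdot x\le c\cdot x+K\cdot y\qquad\text{and}\qquad K\cdot y\ge K_{\min}:=\min_iK_i. \tag{2}$$

## 2.1 Nested flow-cover inequalities

An inequality is specified by the following data:

- a partial assignment $g\ge0$ on the edges of $G$, with $\sum_ig_{ij}\le d_j$ and $\sum_jg_{ij}\le C_i$;
- positive radii $R_1,\dots,R_L$ with $R_{k+1}\ge4R_k$;
- sets of demand points $A_1\supseteq\dots\supseteq A_L$ and of orders $F_1\supseteq\dots\supseteq F_L$, such that $\sum_{j\in A_k}g_{ij}=C_i$ for all $i\in F_k$;
- sets of orders $W_k\subseteq O\setminus F_k$.

For $j\in A_k$, let $r_{jk}=d_j-\sum_{i\in F_k}g_{ij}$ be its *residual demand*. Let $S_{jk}$ consist of the orders in $W_k$ that can be reached from $j$ by a walk of length at most $R_k$ whose other nodes lie in $A_k\cup F_k$. Put

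$$a(x,y)=\sum_{k}R_k\sum_{j\in A_k}\Big(r_{jk}\,y(S_{jk})+\sum_{i\notin F_k\cup W_k}x_{ij}\Big),\qquad b=\sum_kR_k\sum_{j\in A_k}r_{jk}.$$

The *nested flow-cover inequality* is

$$a(x,y)+\tfrac43\,\ell\cdot(x+g)\ \ge\ b. \tag{3}$$

With one level and a very large radius, this is a familiar flow-cover statement. The demand of $A_1$ that does not fit into $F_1$ must either trigger an order in $W_1$ or be supplied from elsewhere. A finite radius admits a third possibility, which is to displace other demand along a long path.

**Theorem 2.1** *Every solution of (1) with integral $y$ satisfies (3).*

**Proof:** Send $x_{ij}$ units of flow from $j$ to $i$, and $g_{ij}$ units from $i$ to $j$. Decompose this flow into weighted simple paths and cycles, where paths end only at nodes whose inflow exceeds their outflow. Their total weighted length is $\ell\cdot(x+g)$.

Fix $k$. No path ends in $A_k\cup F_k$, because a demand point $j$ has outflow $d_j$ and an order $i\in F_k$ has outflow $C_i$. All flow out of $F_k$ goes to $A_k$. Hence flow leaves $A_k\cup F_k$ only from a demand point to an order outside $F_k$.

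On a path or cycle, consider a maximal stretch of consecutive nodes in $A_k\cup F_k$ that begins at a demand point. Its arcs, together with the arc by which it leaves, form a *$k$-segment*. A cycle that lies entirely in $A_k\cup F_k$ has no $k$-segment. The $k$-segments that begin at $j$ have total weight $r_{jk}$. Call a $k$-segment *long* if its length exceeds $R_k$.

If some order in $S_{jk}$ is placed, then $r_{jk}\le r_{jk}y(S_{jk})$. Otherwise no flow enters $S_{jk}$, so every $k$-segment from $j$ is long or ends outside $F_k\cup W_k$. Summing over $j$ and $k$ gives

$$b-a(x,y)\le\sum_kR_k\cdot(\text{weight of the long $k$-segments}). \tag{4}$$

Now fix one path or cycle. Its $k$-segments are pairwise arc-disjoint. Because the sets are nested, a segment of larger index is either contained in a given $k$-segment or disjoint from it. Call a long segment *innermost* if it contains no long segment of larger index. The innermost segments are pairwise disjoint.

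Charge $R_k$, for each long $k$-segment, to an innermost segment of index at least $k$ inside it. An innermost $k'$-segment receives at most $\sum_{k\le k'}R_k\le\frac43R_{k'}$, which is less than $\frac43$ times its length. Hence the right side of (4) is at most $\frac43\ell\cdot(x+g)$. ∎

Our relaxation consists of (1) and all inequalities (3), and $V_{LP}$ is its optimal value. The algorithm will not need to solve it.

## 2.2 A lower bound on the gap

The next construction adapts the random point sets used by Chen, Pach, Szegedy and Tardos [9] and by Pach and Tardos [16].

**Theorem 2.2** *There are instances with arbitrarily large $T$ whose optimal cost is $\Omega(\log\log T)V_{LP}$. In these instances all fixed costs are 1, delivery must be on time, and every capacity exceeds the total demand.*

**Proof:** Fix an integer $r\ge1$, and let $\lambda=32r16^r$ and $T=32r2^\lambda$. The plants are the binary strings of length $\lambda$. Each period has one potential order, at a plant chosen independently and uniformly at random. For a string $w$, let $O_w$ be the set of periods whose plant begins with $w$. A *run* is a set of $r$ consecutive members of some $O_w$.

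We claim that, with positive probability, every set $J$ of at least $T/2$ periods contains a run. Fix $J$ and reveal the plants one bit at a time. After $k<\lambda$ bits, cut each $O_w$ with $|w|=k$ into blocks of $4r$ consecutive members, leaving over at most $T/8$ periods in all. Blocks with fewer than $r$ members of $J$ account for at most $T/4$ members of $J$. So at least $T/(32r)$ blocks have $r$ or more members of $J$.

In each such block, independently and with probability $16^{-r}$, the next bit is 0 exactly on the members of $J$. This puts a run inside $J$. Hence $J$ contains no run with probability at most $\exp(-16^{-r}\lambda T/(32r))=e^{-T}$. A union bound proves the claim, and we fix an outcome for which it holds.

Distinct plants whose longest common prefix has length $k$ are placed at distance $T^{3(\lambda-k)}$, which defines a metric. For each run in $O_w$ with $|w|=k$, create a demand of $T^{-3(\lambda-k)-2}$ units at a plant that begins with $w$. It is due in the last period of the run. Its holding cost is zero from the first to the last period of the run, and infinite elsewhere. All $e_i$ are zero. Shipping this demand costs at most $T^{-2}$ from plants that begin with $w$, and at least $T$ from other plants.

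A solution with at most $T/2$ orders misses a run, so every solution costs at least $T/2$. On the other hand, set $y_i=1/r$ and split each demand equally over its run. There are at most $T^2$ demands, so this solution of (1) costs at most $T/r+1$.

It also satisfies (3). No order can be full, so every $F_k$ is empty and $r_{jk}=d_j$. Since $x_{ij}\le d_jy_i$,

$$d_j-d_jy(S_{jk})-\sum_{i\notin W_k}x_{ij}\le\sum_{i:\ \ell_{ij}>R_k}x_{ij}.$$

Multiplying by $R_k$ and summing gives $b-a(x,y)\le\frac43\ell\cdot x$. The gap is therefore at least $r/4=\Omega(\log\log T)$. ∎

# 3 The Anchor Algorithm with Ascending Assignment

The rounding algorithm accepts any nonnegative vector $(x,y)$, whether or not it satisfies (1). Call order $i$ *large* if $\sum_jx_{ij}\ge C_i/8$, and *small* otherwise. All large orders will be placed. Phase I uses $y$ to choose anchors among the small orders. Phase II assigns the demands and places further orders near the anchors.

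## 3.1 Phase I: The Thinning Procedure

A *cluster of radius $R$* is a pair $(Y,S)$, with $Y\subseteq D$ and $S\subseteq O$, together with a root $j\in Y$. Every member of $Y\cup S$ must be reachable from $j$ by a walk in $G$ of length at most $R$ whose demand points lie in $Y$. By the triangle inequality,

$$\delta(q_j,q_{j'})\le R\quad(j'\in Y),\qquad \tau_i+\delta(p_i,q_j)\le R\quad(i\in S). \tag{5}$$

The *span* of the cluster is

$$I=\{s:\ h_{j'}(s)\le R\text{ for some }j'\in Y\}.$$

It contains $t_{j'}$ for $j'\in Y$ and $s_i$ for $i\in S$. It is an interval, because each $j'$ contributes an interval, and consecutive demand points on a walk share the period of the order between them.

The cluster is *heavy* if $S$ consists of small orders and $y(S)\ge1/4$. A set $Z$ of small orders is an *anchor set* if, for every heavy cluster whose radius $R$ is a power of two, there are $z\in Z$ and $i\in S$ such that:

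- **(A1)** $K_i\le2K_z$;
- **(A2)** $\tau_z\le14R$ and $\delta(p_z,p_i)\le14R$;
- **(A3)** for every period $s$ between $s_z$ and $s_i$, inclusive, some $j'\in Y$ has $h_{j'}(s)\le14R$.

Throughout, powers of two may have negative exponents.

**Theorem 3.1** *In each case of Theorem 1.1, an anchor set with $K(Z)=O(\rho)\,K\cdot y$ can be found in deterministic polynomial time.*

### Thinning

All three cases use one procedure with a parameter $M\ge1$. Define powers of two $\nu_0,\dots,\nu_f$ with $\nu_{u+1}=\nu_u/2$. Here $\nu_f$ is the least power of two that is at least $16\ln3M$, and $f\ge0$ is the least index that makes $\nu_0\ge n$. Note that $\nu_f\ge32$.

Let $P_0$ contain $\lfloor16\nu_0\min\{y_i,1\}\rfloor$ copies of each small order $i$. Then $K(P_0)\le16\nu_0K\cdot y$, and a set of small orders of $y$-value at least $1/8$ has at least $\nu_0$ copies.

The *class* of an order or copy is the largest power of two not exceeding its fixed cost. For a set $P$ of copies, let $P^\kappa$ denote those of class at least $\kappa$. Summing a geometric series gives

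$$\sum_\kappa\kappa|P^\kappa|\le2K(P). \tag{6}$$

Stage $u=0,\dots,f-1$ chooses a subset $P_{u+1}\subseteq P_u$. Before doing so, it draws up a polynomial-size list of *tests*. A test is a set of at least $\nu_u$ copies in $P_u$, together with a small order called its *backup*. It *fails* if fewer than $\nu_{u+1}$ of these copies survive into $P_{u+1}$. The output $Z$ consists of the orders with a copy in $P_f$ and the backups of all failed tests.

**Lemma 3.2** *Suppose that the backups of stage $u$, counted once per test, always cost at most $8M\nu_uK(P_u)$ in total. Then the subsets can be chosen in deterministic polynomial time so that $K(Z)=O(\log2M)\,K\cdot y$.*

**Proof:** Let $\varepsilon_u=2^{-2-\lfloor(f-u)/4\rfloor}\ge\frac14(\nu_f/\nu_u)^{1/4}$. Keep each copy independently with probability $\frac12+\varepsilon_u$. By Hoeffding's inequality, a test fails with probability at most

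$$e^{-2\varepsilon_u^2\nu_u}\le e^{-\sqrt{\nu_f\nu_u}/8}\le e^{-\nu_f/16}e^{-\sqrt{\nu_u}/4}\le e^{-\sqrt{\nu_u}/4}/M.$$

Let $B_u$ be the sum of the backup costs over the failed tests, and put $\eta_u=2\varepsilon_u+16\nu_u^3e^{-\sqrt{\nu_u}/4}$. In expectation,

$$K(P_{u+1})+\nu_u^2B_u\le\tfrac12(1+\eta_u)K(P_u).$$

The conditional failure probabilities are binomial tails, so the method of conditional expectations finds a subset that satisfies this inequality.

The sum of the $\eta_u$ is bounded by an absolute constant. Therefore $K(P_u)=O(\nu_u)K\cdot y$ and $B_u=O(1/\nu_u)K\cdot y$. It follows that $K(Z)\le K(P_f)+\sum_uB_u=O(\nu_f)K\cdot y$. ∎

### Few plants

**Proof of Theorem 3.1 for $\rho=\log2m$:** Take $M=m^2$. A *ball* is the set of plants within a given distance of a given plant, so there are at most $M$ balls. Sort all copies by period, breaking ties once and for all.

For a ball $Q$, a toll bound $\theta$ and a class $\kappa$, list the copies of $P_u^\kappa$ with plant in $Q$ and toll at most $\theta$. Any $\nu_u$ consecutive entries that include a copy of class $\kappa$ form a test, with that copy as backup. Identical sets are listed only once.

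For fixed $Q$ and $\kappa$, a test is determined by a member of largest toll and the place of this member within the test. There are thus at most $\nu_u|P_u^\kappa|$ such tests. By (6), the backups cost at most $4M\nu_uK(P_u)$, and Lemma 3.2 applies.

Consider a heavy cluster with span $I$, and let $i$ be a cheapest order in $S$. Let $X_u$ contain the copies in $P_u$ with plant within $2R$ of $p_i$, toll at most $R$, period in $I$, and class at least that of $i$. By (5), $|X_0|\ge\nu_0$.

If $u<f$ and $|X_u|\ge\nu_u$, the first $\nu_u$ members of $X_u$ form a test, with $\kappa$ equal to their least class. Either its backup joins $Z$, or $|X_{u+1}|\ge\nu_{u+1}$. Hence some $z\in Z$ has a copy in $X_0$. The pair $z,i$ satisfies (A1)–(A3). ∎

### Many plants

With many plants there are too many balls to test. We test only well-separated sets, and count them by a standard argument with nested nets.

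**Lemma 3.3** *Let $(P,\Delta)$ be a finite metric space, and let $\nu\ge1$ be a power of two. Consider a list of pairs $\{v,w\}\subseteq P$, each labeled by a power of two $R$ with $R/\nu<\Delta(v,w)\le2R$. Suppose that pairs with the same label $R$ are more than $2R$ apart. Then the list has at most $|P|\log_2(16\nu)$ entries.*

**Proof:** For powers of two $r$ below the minimum distance, put $P(r)=P$. Let $P(2r)$ be a maximal subset of $P(r)$ with pairwise distances greater than $2r$. Every point is within $2r$ of $P(r)$.

Given a pair with label $R$, take the points of $P(R/(4\nu))$ nearest to $v$ and to $w$. They are distinct and at most $3R$ apart, so one of them is absent from $P(4R)$. Charge the pair to that point. Pairs with the same label charge different points. A point whose last net is $P(r)$ is charged only by labels with $r/2\le R\le4\nu r$, and there are $\log_2(16\nu)$ such labels. ∎

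A *chart* consists of a set of small orders, a pseudometric $\delta'$ on them that is at least the distance between their plants, and a direction of time. The *position* of order $i$ is $s_i$ or $-s_i$, according to the direction. Suppose we have polynomially many charts, with each order in at most $M$ of them. Within a chart, define the distance between distinct copies by

$$\Delta(v,w)=\delta'(v,w)+\tau_v+\tau_w.$$

A *star of stage $u$* is a set $X$ of $\nu_u$ copies from $P_u$ in one chart, with a *center* $o\in X$ of least class. Its *class* is that of $o$. Its *position* is the largest position in $X$. Its *radius* is the least power of two that is at least $\max_{v\in X}\Delta(o,v)$.

For each stage, chart, class $\kappa$ and radius $R$, we select stars greedily. Among the stars whose centers are more than $4R$ from all centers selected so far, we select one of least position. This gives the following property.

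**(∗)** *For every star of radius $R$ there is a selected star of the same stage, chart, class and radius, with no larger position, whose center is within $4R$ of the given center.*

The selection takes polynomial time. For a given center $o$, scan the chart's other copies in $P_u^\kappa$ by position. A best star consists of $o$, the first copy at distance in $(R/2,R]$, and the first $\nu_u-2$ remaining copies within distance $R$.

Stage $u$ has two kinds of tests.

1. Each selected star of stage $u$ is a test, with its center as backup.
2. Let $(X,o)$ be a selected star of stage 0 with radius $R$. If $X\cap P_u$ has at least $\nu_u$ members and diameter greater than $R/\nu_u$, then it is a test with backup $o$.

For a fixed chart and class $\kappa$, Lemma 3.3 applies to each kind of test, on the chart's copies in $P_u^\kappa$. Since $\log_2(16\nu_u)\le\nu_u$, the backups cost at most

$$2M\nu_u\sum_\kappa2\kappa|P_u^\kappa|\le8M\nu_uK(P_u).$$

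Thus Lemma 3.2 applies.

Say that a star with center $o$ is *covered within $\lambda$* if some order of $Z$ has a copy $z$ in the chart with $\Delta(z,o)\le\lambda$, class at least that of the star, and position at most that of the star.

**Lemma 3.4** *Every star of stage 0 and radius $R$ is covered within $6R$.*

**Proof:** We first show, by backward induction, that a star of stage $u$ and radius $R$ is covered within $5(2^{f-u}-1)R$. For $u=f$ its center covers it.

For $u<f$, pass to the selected star given by (∗). If its test fails, its center covers the original star within $4R$. Otherwise, $\nu_{u+1}$ of its survivors form a star of stage $u+1$. This star has no smaller class, no larger position, radius at most $2R$, and center within $5R$ of the original center. Induction gives the bound

$$5R+10(2^{f-u-1}-1)R=5(2^{f-u}-1)R.$$

In particular, a star of stage $u$ is covered within $\nu_u$ times its radius.

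Now let $(X,o)$ be a selected star of stage 0 and radius $R$. By (∗), it suffices to cover it within $2R$. This is immediate if $X$ meets $P_f$. Otherwise there is a stage $u$ with $|X\cap P_u|\ge\nu_u$ and $|X\cap P_{u+1}|<\nu_{u+1}$.

If $X\cap P_u$ has diameter greater than $R/\nu_u$, a test of the second kind fails and $o$ joins $Z$. If not, $X\cap P_u$ contains a star of stage $u$ with radius at most $R/\nu_u$. That star is covered within $R$, and so $(X,o)$ is covered within $2R$. ∎

**Proof of Theorem 3.1 for $\rho=\log\log T$:** Extend the horizon to a power of two. For each dyadic block of periods and each direction, form a chart from the small orders in that block, with $\delta'$ the distance between plants. Thus $M=2\lceil\log_2T\rceil+2$.

Consider a heavy cluster with span $I$. If $I$ has more than one period, the smallest dyadic block containing it splits it into a suffix of the left half and a prefix of the right half. A single period is itself a block. In either case, some chart has an initial range of positions whose periods all lie in $I$ and in which $S$ has $y$-value at least $1/8$.

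Take $\nu_0$ copies of orders of $S$ from this range. By (5), they form a star of radius at most $2R$, centered at a copy of some $i\in S$. Lemma 3.4 gives an anchor $z$ that covers this star within $12R$, so (A1) and (A2) hold. The position of $z$ lies in the same initial range. Hence $s_z\in I$, which gives (A3). ∎

**Proof of Theorem 3.1 for ranked items:** For each item $a$, form a chart of all small orders, with time running forward and

$$\delta'_a((p,s),(p',s'))=\delta(p,p')+|H_a(s)-H_a(s')|.$$

Thus $M=N$. This distance also applies to the demand points $(q_j,t_j)$.

In a heavy cluster, let $j^*\in Y$ have the lowest item index $a$. Every edge $ij'$ with $j'\in Y$ satisfies $\ell_{ij'}\ge\tau_i+\delta'_a(i,j')$, so (5) holds for $\delta'_a$. Therefore $\nu_0$ copies of orders of $S$ form a star of radius at most $2R$ in chart $a$. Let its center be a copy of $i$. Lemma 3.4 gives an anchor $z$ that satisfies (A1) and (A2), with $\delta'_a(z,i)\le12R$ and $s_z\le\max I$.

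Let $s$ lie between $s_z$ and $s_i$. If $s\in I$, then (A3) holds for $s$. Otherwise $s_z\le s<\min I\le t_{j^*}$, and

$$h_{j^*}(s)\le H_a(t_{j^*})-H_a(s_z)\le\delta'_a(j^*,i)+\delta'_a(i,z)\le14R.$$

This proves (A3) and completes the proof of Theorem 3.1. ∎

## 3.2 Phase II: The Ascending Assignment

Demand is assigned in two ways. A placed order $i$ may supply up to $4x_{ij}$ *prepaid* units to each demand point $j$. A placed small order may also supply *extra* units. Assignments to small orders are never withdrawn.

Let $g$ denote the current assignment to the large orders. Its residual graph has an arc from $j$ to a large order $i$ when $g_{ij}<4x_{ij}$, and an arc from $i$ to $j$ when $g_{ij}>0$. A node is *active* if it is reachable from a demand point that is not yet fully assigned.

If $j$ is active, we can shift $g$ along a path to $j$ and assign the released quantity of $j$ to a small order. Such an *augmentation* reduces the unassigned demand by that quantity and preserves the loads of the large orders. It changes arcs only between active nodes, so **the active set never grows**.

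Let $R_1$ be the largest power of two with $R_1d(D)\le K_{\min}$. Put $R_k=4^{k-1}R_1$, and let $L$ be the first index for which $R_L$ is at least the total length of $G$. A small order $i$ is *eligible* in round $k$ if $\tau_i\le14R_k$. Its *quota* in that round is $K_i/(42R_k)$.

We use two operations on small orders. Each is one maximum flow computation.

- **Place$(i)$** places order $i$ and augments as many prepaid units into it as possible.
- **Serve$(i,k)$** augments as many extra units into $i$ as possible, up to its quota, using edges with $\ell_{ij}\le60R_k$.

**The Ascending Assignment Algorithm:**

1. **Initialization.** Place all large orders. Find a maximum partial assignment $g\le4x$ to them, subject to their capacities. Run Place$(z)$ for every anchor $z$.
2. **Rounds.** For $k=1,\dots,L$, and for each eligible anchor $z$, run Serve$(z,k)$. If $z$ meets its quota, perform the following scan twice, once forward and once backward in time from $s_z$.
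   - List the unplaced eligible orders $i$ on that side of $s_z$, including period $s_z$, with $K_i\le2K_z$ and $\delta(p_i,p_z)\le14R_k$. Sort them by $|s_i-s_z|$.
   - Run Place$(i)$ and Serve$(i,k)$ on them in turn. Stop after the first order that does not meet its quota, or at the end of the list.

Let $U_k$ be the unassigned quantity after round $k$, and $U_0$ the unassigned quantity after initialization.

**Lemma 3.5** *The assignment respects all capacities, and its cost is at most*

$$K(Z)+8\,\ell\cdot x+270K_{\min}+1080\sum_{k=1}^LR_kU_k.$$

**Proof:** A small order $i$ supplies fewer than $C_i/2$ prepaid units. It is served at most once per round. Its first quota is at most $C_i/3$, and its quotas decrease by a factor of four per round. Hence it supplies at most $4C_i/9$ extra units. The large orders respect their capacities by construction.

The fixed costs of the large orders and the costs of all prepaid units total at most

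$$8\sum_{ij}(K_i/C_i)x_{ij}+4\,c\cdot x\le8\,\ell\cdot x.$$

Round $k$ assigns at most $U_{k-1}$ extra units, at a cost of at most $60R_kU_{k-1}$. The orders that meet their quotas in this round have total fixed cost at most $42R_kU_{k-1}$.

Any other order placed in this round ends a scan from an anchor $z$ that met its quota. There are at most two such orders for each $z$, and together they cost at most $4K_z$. Round $k$ therefore costs at most $(60+5\cdot42)R_kU_{k-1}=270R_kU_{k-1}$. Finally, $R_1U_0\le K_{\min}$ and $R_k=4R_{k-1}$. ∎

It remains to bound the unassigned quantities. Let $A_k$ and $F_k$ be the active demand points and active large orders after round $k$. Let $W_k$ be the orders still unplaced at that time, and let $g$ be the final assignment to the large orders.

These data define an inequality (3). The sets are nested because the active set never grows. An active large order is full, since the initial assignment was maximum, and all the demand points it supplies are active. Later augmentations stay inside $A_k\cup F_k$ and preserve loads. Hence $A_k$ fills $F_k$ in the final assignment $g$ as well.

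**Lemma 3.6** *For every $k$ and $j\in A_k$, we have $y(S_{jk})<1/4$.*

**Proof:** Suppose not. Let $Y$ contain the demand points reachable from $j$ by walks of length at most $R_k$ inside $A_k\cup F_k$. Then $(Y,S_{jk})$ is a heavy cluster. Take $z\in Z$ and $i\in S_{jk}$ satisfying (A1)–(A3). Both are eligible in round $k$.

Consider any eligible order $i'$ with $\delta(p_{i'},p_z)\le14R_k$ whose period lies between $s_z$ and $s_i$. By (A3), some $j'\in Y$ has $h_{j'}(s_{i'})\le14R_k$. Using (A2) and (5),

$$\ell_{i'j'}\le\tau_{i'}+\delta(p_{i'},p_z)+\delta(p_z,p_i)+\delta(p_i,q_{j'})+h_{j'}(s_{i'})\le58R_k.$$

The point $j'$ is active throughout round $k$. Therefore, if Serve$(i',k)$ is run, $i'$ meets its quota.

This applies to $z$, so both scans from $z$ take place. Order $i$ is on one of the two lists, and the same observation applies to every order before it on that list. The scan therefore reaches $i$ and places it, contradicting $i\in W_k$. ∎

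**Theorem 3.7** *Let $(x,y)\ge0$ and $\Lambda\ge K_{\min}$ satisfy $\ell\cdot x+K\cdot y\le\Lambda$. In polynomial time we can find either a feasible solution of cost $O(\rho)\Lambda$, or an inequality (3) with*

$$b>27\Lambda,\qquad a(x,y)\le b/2,\qquad \ell\cdot g\le4\Lambda. \tag{7}$$

**Proof:** Run both phases. After round $k$, every edge from $A_k$ to a placed order outside $F_k$ carries its full prepaid quantity. Otherwise that order would be active if it is large, and Place could have continued if it is small. All unassigned demand belongs to $A_k$. Hence

$$\sum_{j\in A_k}r_{jk}=d(A_k)-C(F_k)\ \ge\ U_k+4\sum_{j\in A_k}\ \sum_{i\notin F_k\cup W_k}x_{ij}. \tag{8}$$

By (8), the $x$-terms of $a(x,y)$ total at most $b/4$. By Lemma 3.6, so do the $y$-terms. Also $\ell\cdot g\le4\Lambda$, since $g\le4x$.

If $U_L>0$, replace $R_L$ in the inequality by a number large enough that $b>27\Lambda$. The sets $S_{jL}$ do not change, because $R_L$ was already at least the total length of $G$. Thus (7) holds.

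If $U_L=0$, the assignment is feasible. Either $b>27\Lambda$ and (7) holds, or (8) gives $\sum_kR_kU_k\le b\le27\Lambda$. In the latter case, Lemma 3.5 and Theorem 3.1 bound the cost by $O(\rho)\Lambda$. The number of rounds is polynomial in the input size. ∎

**Corollary 3.8** *The integrality gap of the relaxation is $O(\rho)$.*

**Proof:** By (2), Theorem 3.7 applies to an optimal solution of the relaxation with $\Lambda=2V_{LP}$. If (7) held, then (3) would give $b\le b/2+20\Lambda/3$, contradicting $b>27\Lambda$. ∎

## 3.3 On-The-Fly Algorithm

As in [6, 14], we generate inequalities only when rounding fails. The inequalities in (7) have nonnegative coefficients and are violated by a constant factor. We can therefore use multiplicative updates, in the manner of [11], instead of the ellipsoid method.

Write $v=(x,y)$, and let $\sigma$ be the number of its coordinates. Let $w$ be the positive vector with $w\cdot v=\ell\cdot x+K\cdot y$. For a given $\Lambda\ge K_{\min}$, start with $\pi_\alpha=Q:=100\sigma^2$ for every coordinate $\alpha$, and repeat the following at most $Q$ times.

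1. Put $\Pi=\sum_\alpha\pi_\alpha$ and $v_\alpha=\Lambda\pi_\alpha/(w_\alpha\Pi)$. Apply Theorem 3.7 to $v$, and stop if it returns a solution.
2. Otherwise, let $a_\alpha$ be the coefficients of the returned linear form $a$. If all are zero, abandon this value of $\Lambda$. If not, set
$$\gamma_\alpha=\frac{a_\alpha/w_\alpha}{\max_\beta a_\beta/w_\beta},\qquad \pi_\alpha\leftarrow\lceil(1+\gamma_\alpha)\pi_\alpha\rceil.$$

**Lemma 3.9** *If $\Lambda\ge2V_{LP}$, the procedure returns a solution.*

**Proof:** Let $v^*$ be optimal for the relaxation, and put $\pi^*_\alpha=w_\alpha v^*_\alpha/\Lambda$. By (2), these numbers sum to at most one. In an unsuccessful iteration, (3) and (7) give

$$a(v^*)\ge b-\tfrac{20}{3}\Lambda\ge\tfrac34b\ge\tfrac32a(v).$$

In particular $a\ne0$. With $\mu=\sum_\alpha\pi_\alpha\gamma_\alpha/\Pi$, this reads $\sum_\alpha\pi^*_\alpha\gamma_\alpha\ge\frac32\mu$.

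Suppose that all $Q$ iterations are unsuccessful. Let $\bar\mu$ be the sum of their values $\mu$, and let $\Phi=\ln(\Pi/Q)$ at the end. An iteration multiplies $\Pi$ by at most $1+\mu+1/Q$, so

$$\Phi\le\ln\sigma+1+\bar\mu.$$

On the other hand, $1+\gamma\ge2^\gamma$ on $[0,1]$, and therefore

$$\Phi\ge\sum_\alpha\pi^*_\alpha\ln(\pi_\alpha/Q)\ge\tfrac32(\ln2)\bar\mu\ge1.039\,\bar\mu.$$

Together these give $\Phi\le27(\ln\sigma+1)\le27\sigma$. Every iteration doubles some $\pi_\alpha$, so there are at most $\sigma\Phi/\ln2\le39\sigma^2<Q$ iterations. This is a contradiction. ∎

**Proof of Theorem 1.1:** Run the procedure for $\Lambda=K_{\min},2K_{\min},4K_{\min},\dots$ until it succeeds. By (2) and Lemma 3.9, this happens with $\Lambda\le4V_{LP}$. By Theorem 3.7, the solution costs $O(\rho)V_{LP}$. The numbers of guesses and iterations, and the bit lengths of all weights, are polynomial in the input size. ∎

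# 4 Conclusions

For multi-plant lot-sizing with joint ordering costs and metric shipping costs, nested flow-cover inequalities give a worst-case gap of $\Theta(\log\log T)$, with or without binding capacities. Capacities are handled in Phase II at a constant loss. The dependence on the horizon arises only in the choice of anchors.

Two questions remain open. The first is whether the general model admits a constant ratio. By Theorem 2.2, this would require a stronger lower bound even in the uncapacitated case. The second is the question of fixed item ordering costs raised in [14], which our results do not cover. Our analysis uses the fact that every new order brings new capacity, whereas an item setup only gives access to capacity that may already be in use.
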